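\documentclass[11pt]{article}

\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}

\title{The Limits of Defining De Dicto Knowledge\\ through De Re Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\E}{{\sf E}}
\newcommand{\tall}{\mathit{tall}}
\newcommand{\short}{\mathit{short}}

\begin{document}
\maketitle

\begin{abstract}
In the egocentric logic of Naumov and Ovchinnikova, de dicto knowledge about a name is definable through de re knowledge and an agent-change modality if the name is agent-independent or if the language has a name ``self''. We ask how far this extends to other conventions on the use of names. In a fixed population of at least four agents, a name that is not agent-independent admits a definition only if everybody always has some name for herself. The number four is optimal. For $r$ names and a finite population of $k\ge 12r^3$ agents, we give an exact criterion for definability. It covers all names except those that are agent-independent up to fewer than $r$ exceptions. For each fixed $r\ge 3$, the shortest definition under a convention that meets the criterion has worst-case length $2^{(r-2)k\log_2k\pm O(k)}$.
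\end{abstract}

\section{Introduction}

Formulae of an egocentric logic describe agents~\cite{prior}. When knowledge is involved, they are evaluated at a world $w$ and an agent $a$, whom we call the speaker~\cite{gh}. Naumov and Ovchinnikova~\cite{no} study three modalities of this kind for each nonrigid name $n$. Formula $@_n\phi$ says that the bearer of name $n$ has property $\phi$. The {\em de re} formula $\R_n\phi$ says that the speaker knows, of the actual bearer, that she has property $\phi$. The {\em de dicto} formula $\D_n\phi$ says that the speaker knows that the bearer, whoever she might be, has property $\phi$.

They give two definitions of $\D$ through $\R$ and $@$. If all agents in a world use name $n$ for the same person, then $\D_n\phi\equiv\R_m@_n\phi$ for any name $m$. If a name $se$ always denotes the speaker, then $\D_n\phi\equiv\R_{se}@_n\phi$. They also prove that no definition exists when names can depend on the speaker without restriction. Each of these three results assumes a particular {\em convention} about the use of names. There are many other conventions, and similar ones can behave differently.

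For example, imagine a dance school in which everybody has a teacher and the teachers teach themselves. Each agent uses the names $\tall$ and $\short$ for the taller and the shorter of herself and her teacher. A teacher uses both names for herself. Neither of the above definitions applies here. Nevertheless, let $\K\phi$ mean that the speaker knows $\phi$ about herself, and let $\delta$ be the formula $\neg(\R_{\tall}\phi\leftrightarrow\R_{\short}\phi)$. Then
$$
\K\phi\equiv(\R_{\tall}\phi\wedge\R_{\short}\phi)\vee(\R_{\tall}\phi\wedge @_{\tall}\delta)\vee(\R_{\short}\phi\wedge @_{\short}\delta).
$$
Indeed, one of the two names denotes the speaker, and it matters which one only if the speaker satisfies $\delta$. In that case, $\delta$ tells her apart from her teacher, because no teacher satisfies $\delta$. Since $\D_n\phi\equiv\K@_n\phi$, de dicto knowledge is definable at this school.

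Now imagine a ball at which, in each world, a hundred guests are split into couples. Each guest uses $\tall$ and $\short$ for the taller and the shorter member of her own couple. Again, one of the two names denotes the speaker. This time, as we will see, no formula defines $\D_{\tall}$ through $\R$ and $@$.

We prove three main results about a language with $r$ names.

First, we give a necessary condition. In a fixed population of at least four agents, if name $n$ is not agent-independent, then $\D_n$ is definable only if every agent always has some name for herself (Theorem~\ref{four}). This fails for three agents (Theorem~\ref{three}). It follows that, for conventions closed under direct products, the two definable cases found in~\cite{no} are the only ones (Corollary~\ref{horn}).

Second, we identify a property, {\em decodability}, that separates the school from the ball. In any finite population, it is sufficient for definability (Theorem~\ref{upper}). It is also necessary if there are $k\ge12r^3$ agents and the convention allows a world in which at least $r$ agents would have to change their use of $n$ for everybody to agree (Theorem~\ref{criterion}).

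Third, we show that the brevity of the two known definitions does not survive. For each fixed $r\ge3$, there are decodable conventions for $k$ agents under which every definition of $\D_n$ has at least $k^{(r-2)k}2^{-O(k)}$ distinct subformulae. This matches our upper bound for decodable conventions up to a factor of $2^{O(k)}$ (Theorem~\ref{lower}).

At the end of the paper, we observe that, with three or more agents, the other two undefinability theorems of~\cite{no} hold under every convention unless the name always denotes the speaker.

\section{Naming Conventions}

We fix a finite set $N$ of $r\ge1$ names. A {\em word} is a finite sequence of names.

\begin{definition}
A naming on a nonempty set $A$ is a function $e:A\times N\to A$. We write $x\cdot_e m$, or just $x\cdot m$, for $e(x,m)$. A homomorphism between namings is a function $h$ such that $h(x\cdot m)=h(x)\cdot m$ for all $x$ and $m$. A convention is a nonempty class of namings closed under isomorphism.
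\end{definition}

The notation extends to words by applying the names from left to right. Agent $x$ {\em names} agent $y$ if $x\cdot m=y$ for some $m\in N$. Name $m$ is a {\em self-name} of $x$ if $x\cdot m=x$. A {\em $k$-agent convention} is one in which each naming has exactly $k$ agents, where $k$ is finite.

Closure under isomorphism means that a convention constrains how names are used, but does not mention particular individuals. For a permutation $\tau$ of $A$, we denote by $\tau e$ the isomorphic naming given by $\tau(x)\cdot_{\tau e}m=\tau(x\cdot_e m)$.

\begin{definition}\label{contested}
Under a convention $\Gamma$, name $n$ is
\begin{enumerate}
\item agent-independent if the function $x\mapsto x\cdot n$ is constant in each naming from $\Gamma$,
\item contested if there is a naming in $\Gamma$ in which, for each agent $y$, at least $r$ agents $x$ satisfy $x\cdot n\ne y$.
\end{enumerate}
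\end{definition}

At the ball, each person is called $\tall$ by at most two of the hundred guests, so this name is contested.

\begin{definition}
A $\Gamma$-model is a tuple $(W,A,\{\sim_a\}_{a\in A},\{e_w\}_{w\in W},\pi)$ consisting of a set $W$ of worlds, a set $A$ of agents, equivalence relations $\sim_a$ on $W$, namings $e_w\in\Gamma$ on $A$, and a valuation $\pi(p)\subseteq W\times A$.
\end{definition}

\section{Syntax and Semantics}

The language is given by the grammar
$$
\phi:=p\;|\;\neg\phi\;|\;\phi\vee\phi\;|\;@_n\phi\;|\;\R_n\phi\;|\;\D_n\phi\;|\;\K\phi,
$$
where $n\in N$. The remaining Boolean connectives are abbreviations. By $\Psi$ we denote the set of formulae that contain neither $\D$ nor $\K$. We use a single propositional variable $p$. Nothing is lost by this, because any other variable in a definition could be replaced by $p$. The semantics is that of~\cite[Section~7]{no} for agent-specific names, with $\K$ added.

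\begin{definition}\label{sat}
In a $\Gamma$-model, the relation $w,a\Vdash\phi$ has the usual Boolean clauses and
\begin{enumerate}
\item $w,a\Vdash p$ if $(w,a)\in\pi(p)$,
\item $w,a\Vdash @_n\phi$ if $w,e_w(a,n)\Vdash\phi$,
\item $w,a\Vdash\R_n\phi$ if $u,e_w(a,n)\Vdash\phi$ whenever $w\sim_au$,
\item $w,a\Vdash\D_n\phi$ if $u,e_u(a,n)\Vdash\phi$ whenever $w\sim_au$,
\item $w,a\Vdash\K\phi$ if $u,a\Vdash\phi$ whenever $w\sim_au$.
\end{enumerate}
\end{definition}

\begin{definition}
A formula $\psi\in\Psi$ defines $\D_n$ under $\Gamma$ if $\psi$ and $\D_np$ are satisfied by the same pairs $(w,a)$ in each $\Gamma$-model. If there is such a formula, then $\D_n$ is definable under $\Gamma$.
\end{definition}

We use the same terms for modality $\K$. Until Section~\ref{other}, ``definable'' always means definable through $\R$ and $@$. Substituting $@_np$ for $p$ in a definition of $\K$ gives a definition of $\D_n$.

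\section{Decodable Conventions}

Fix a world and a formula $\phi$. Mark a pair of agents $(x,y)$ with 1 if $x$ knows de re that $y$ has property $\phi$, and with 0 otherwise. Formula $\K\phi$ reports the mark of the pair $(x,x)$. Formulae $\R_m\phi$ prefixed by modalities $@$ report the marks that can be reached from $x$ by following names. Decodability says that the latter marks determine the former.

\begin{definition}\label{view}
A marked naming $(e,\mu)$ is a naming $e$ on a set $A$ together with a function $\mu:A\times A\to\{0,1\}$. The self-mark of agent $x$ is $\mu(x,x)$. Her view is the function $\sigma$ on nonempty words such that
$$
\sigma(\alpha m)=\mu(x\cdot\alpha,\;x\cdot\alpha m)\quad\text{for each word $\alpha$ and name $m$.}
$$
A convention $\Gamma$ is decodable if any two agents with the same view, taken from any two marked namings $(e,\mu)$ and $(e',\mu')$ with $e,e'\in\Gamma$, have the same self-mark.
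\end{definition}

Names act on views by the rule $(\sigma\cdot m)(\alpha)=\sigma(m\alpha)$. With this action, {\em the function that sends each agent to her view is a homomorphism}.

The convention of the ball is not decodable. Let $\mu(x,y)=1$ exactly when $y$ is the taller member of her couple. Then each guest has the view that takes value 1 precisely on the words ending in $\tall$. However, the two members of a couple have different self-marks.

\section{Names for Oneself in Logic Literature}

Perry~\cite{perry} argues that the word ``I'' cannot be replaced by other ways of referring to the speaker. Grove and Halpern~\cite{gh} develop epistemic logics with relative names and a special name for the speaker. Our results concern a formal question in the same spirit: what can take the place of such a special name?

The closest work is~\cite{no}. Its undefinability theorem for agent-specific names is the case of Corollary~\ref{horn} in which all namings are allowed. Other pairs of de re and de dicto modalities have been studied for knowing who~\cite{ent}, data anonymity~\cite{jn}, and awareness~\cite{np}. Wang, Wei, and Seligman~\cite{wws} express both readings by means of variables and assignments. We are not aware of earlier work on the definability of $\D$ under arbitrary conventions or on the length of its definitions. Succinctness theorems such as those in~\cite{fhik} compare two languages on a growing sequence of formulae. In our lower bound, the formula $\D_np$ and the language are fixed, and the convention varies.

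Several of our tools are standard. Lemma~\ref{realise} combines unravelling with bounded morphisms~\cite{brv}. It plays the role that the truth set algebra technique~\cite{knss} plays in~\cite{no}. Lemma~\ref{moore} is Moore's argument on the equivalence of automata~\cite{moore}. The last step of the lower bound is Shannon's counting argument~\cite{shannon}.

\section{Technical Results}

\subsection{Patterns and Cells}

All negative results in this section use one construction. We first describe the intended behaviour of formulae from $\Psi$ by a Kripke structure. We then realise this structure in two ways that disagree on $\D_np$.

\begin{definition}
A pattern consists of a naming on a set $S$ of states, a set $T_m(s)\subseteq S$ for each name $m$ and state $s$, and a set $P\subseteq S$.
\end{definition}

Formulae from $\Psi$ are evaluated at states as follows: $s\Vdash p$ if $s\in P$; $s\Vdash @_m\phi$ if $s\cdot m\Vdash\phi$; and $s\Vdash\R_m\phi$ if all states in $T_m(s)$ satisfy $\phi$. The Boolean clauses are the usual ones.

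\begin{definition}\label{cell}
Fix a pattern, a convention $\Gamma$, and a set $A$ of agents.
\begin{enumerate}
\item A placement is a pair $(e,h)$, where $e\in\Gamma$ is a naming on $A$ and $h:A\to S$ is a homomorphism.
\item For a set $C$ of placements and an agent $y$, let $C[y]=\{h(y)\mid(e,h)\in C\}$.
\item Set $C$ is a cell of agent $x$ if $C[x\cdot_em]=T_m(h(x))$ for all $(e,h)\in C$ and $m\in N$.
\item A set $\mathcal H$ of placements is saturated if, for each agent $x$, each member of $\mathcal H$ belongs to a cell $C\subseteq\mathcal H$ of $x$.
\end{enumerate}
\end{definition}

Informally, placements are worlds and cells are indistinguishability classes.

\begin{lemma}\label{realise}
Let $\mathcal H$ be saturated, let $C\subseteq\mathcal H$ be a cell of agent $a$, and let $(e,h)\in C$. Then there is a $\Gamma$-model with a world $w$ such that
\begin{enumerate}
\item $w,a\Vdash\psi$ iff $h(a)\Vdash\psi$, for each $\psi\in\Psi$,
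\item $w,a\Vdash\D_np$ iff $s\cdot n\in P$ for all $s\in C[a]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the model in countably many stages, labelling each world $u$ by a placement $(e_u,h_u)\in\mathcal H$. Start with a single world $w$ labelled by $(e,h)$. At each stage, consider every existing world $u$ and every agent $x$ such that $u$ does not yet lie in a class of $\sim_x$. Choose a cell of $x$ inside $\mathcal H$ that contains the label of $u$. For $w$ and $a$, choose $C$. Add a new world for each other member of the cell, labelled by that member. Declare these worlds together with $u$ to be a class of $\sim_x$.

In the limit, each world lies in exactly one class of each agent $x$, and the labels of this class form a cell of $x$. Let $\pi(p)=\{(u,x)\mid h_u(x)\in P\}$.

By induction on $\psi\in\Psi$, we have $u,x\Vdash\psi$ iff $h_u(x)\Vdash\psi$. The case of $@_m$ holds because $h_u$ is a homomorphism. The case of $\R_m$ holds because item~3 of Definition~\ref{cell} gives
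$$
\{h_{v}(e_u(x,m))\mid u\sim_xv\}=T_m(h_u(x)).
$$
Finally, $w,a\Vdash\D_np$ iff the state $h_u(e_u(a,n))=h_u(a)\cdot n$ is in $P$ whenever $w\sim_au$. This is the second claim.
\end{proof}

We will use three observations that follow directly from Definition~\ref{cell}.
\begin{enumerate}
\item[(O1)] If $T_m(h(x))=\{h(x)\cdot m\}$ for all $m$, then $\{(e,h)\}$ is a cell of $x$.
\item[(O2)] A permutation $\tau$ of $A$ sends a placement $(e,h)$ to its {\em copy} $(\tau e,h\circ\tau^{-1})$, and it sends cells of $x$ to cells of $\tau(x)$. Thus, if $\mathcal H$ is closed under copies, it suffices to check saturation on one copy of each placement.
\item[(O3)] Suppose that a set of states is closed under names and forms a naming from $\Gamma$. For each bijection $h$ from $A$ onto this set, there is exactly one placement $(e,h)$. We denote it by $\hat h$.
\end{enumerate}

\subsection{Undefinability of $\D$ without Self-Names}

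\begin{theorem}[undefinability]\label{four}
Suppose that $\Gamma$ contains namings $f$ and $g$ with the same, possibly infinite, number of agents, and that this number is at least four. If some agent has no self-name in $f$ and the function $x\mapsto x\cdot n$ is not constant in $g$, then $\D_n$ is not definable under $\Gamma$.
\end{theorem}
\begin{proof}
Take $f$ and $g$ on disjoint sets $S_f$ and $S_g$. Together they form a naming on $S=S_f\cup S_g$. Let $a\in S_f$ have no self-name, and let $b$ be another element of $S_f$. The function $x\mapsto x\cdot n$ is not constant on $S_g$ and $|S_g|>2$. Hence, there are $z\in S_g$ and distinct $c,d\in S_g$ such that $c\cdot n$ and $d\cdot n$ both differ from $z\cdot n$. Put
$$
S_1=\{a,b,c,d\},\qquad S_0=S\setminus\{b,c,d\}.
$$
These sets cover $S$ and share only the state $a$. Each of them has at least two elements in $S_f$ and at least two in $S_g$.

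If $s\cdot m\ne s$, let $T_m(s)=S$. If $s\cdot m=s$, then $s\ne a$, and we let $T_m(s)$ be the unique set $S_i$ that contains $s$. Let $P=S\setminus\{z\cdot n\}$.

Take a set $A$ of the same size as $S_f$. Let $\mathcal H$ consist of the placements $\hat h$ for all bijections $h$ from $A$ onto $S_f$ or onto $S_g$. Let $C_{i,x}=\{\hat h\in\mathcal H\mid h(x)\in S_i\}$. Then $C_{i,x}[x]=S_i$. Also, $C_{i,x}[y]=S$ for each $y\ne x$: whichever state is assigned to $y$, another state of $S_i$ in the same part is available for $x$. Since $h$ is injective, $x\cdot m=x$ holds in $\hat h$ iff $h(x)\cdot m=h(x)$. Thus, $C_{i,x}$ is a cell of $x$, and $\mathcal H$ is saturated.

A placement $\hat h$ with $h(x)=a$ belongs to both $C_{0,x}$ and $C_{1,x}$. Apply Lemma~\ref{realise} to each of these cells. The two resulting world-agent pairs agree on all formulae from $\Psi$. Formula $\D_np$ is false at the first, because $z\in S_0$. It is true at the second, because $s\cdot n\ne z\cdot n$ for all $s\in S_1$.
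\end{proof}

In a direct product of two namings, names act coordinatewise. Any convention given by Horn sentences is closed under such products. Examples of such sentences are ``my spouse's spouse is me'', ``nobody is her own mother'', and ``everybody uses the name Ann for the same person''.

\begin{corollary}\label{horn}
Let $\Gamma$ be closed under direct products of two namings. Then $\D_n$ is definable under $\Gamma$ iff $n$ is agent-independent or some one name is a self-name of all agents in all namings from $\Gamma$.
\end{corollary}
\begin{proof}
Sufficiency is due to~\cite{no}: formula $\R_m@_np$ is a definition, where $m$ is arbitrary in the first case and is the common self-name in the second.

Suppose that both conditions fail. Choose $g\in\Gamma$ in which $x\mapsto x\cdot n$ is not constant. For each name $m$, choose $f_m\in\Gamma$ and its agent $a_m$ such that $a_m\cdot m\ne a_m$. The naming $g\times g\times\prod_mf_m$ belongs to $\Gamma$ and has at least four agents. In it, $x\mapsto x\cdot n$ is not constant, and an agent with coordinates $a_m$ has no self-name. Theorem~\ref{four} applies with this naming in both roles.
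\end{proof}

The number four cannot be lowered. With three agents, knowledge about oneself can sometimes be recovered by elimination.

\begin{theorem}[definability]\label{three}
For $N=\{\ell,\ell',n\}$, there is a 3-agent convention under which $\D_n$ is definable, although $n$ is not agent-independent and some agents have no self-name.
\end{theorem}
\begin{proof}
Allow the namings in which $\ell$ acts as a cycle of length three, $\ell'$ acts as its inverse, and $n$ acts either as the identity or as a constant function. In the latter case, two agents have no self-name.

Let $\phi=@_np$ and $\kappa=\R_n\phi$. Let $\nu$ say that $\phi$, $@_\ell\phi$, and $@_{\ell'}\phi$ do not all have the same truth value. Let $\theta_j$ say that $\nu$ holds and exactly $j$ of the formulae $\kappa$, $@_\ell\kappa$, and $@_{\ell'}\kappa$ hold. The truth values of $\nu$ and $\theta_j$ depend only on the world. In a world satisfying $\nu$, name $n$ must act as the identity, so $\kappa$ is equivalent there to $\K\phi$.

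Write $\E\psi$ for $\neg\R_\ell\neg\psi\vee\neg\R_{\ell'}\neg\psi$. It says that, in some world that the speaker cannot distinguish from the current one, an agent other than the speaker satisfies $\psi$. We claim that $\K\phi$, and thus $\D_np$, is equivalent to
$$
\neg\E(\neg\nu\wedge\neg\phi)\;\wedge\;\neg\E\theta_0\;\wedge\;\neg\E(\theta_1\wedge\kappa)\;\wedge\;\bigl(\E\theta_2\to\E(\theta_2\wedge\neg\kappa)\bigr).
$$

Suppose that $w,a\Vdash\K\phi$. Then $a$ satisfies $\phi$ throughout the $\sim_a$-class of $w$, and she satisfies $\kappa$ in each world of this class where $\nu$ holds. The first fact gives the first conjunct. The second fact gives the other three.

Suppose that $w,a\nVdash\K\phi$. Choose $u\sim_aw$ such that $u,a\nVdash\phi$. If $\nu$ fails in $u$, then the first conjunct is false. Otherwise, note that $a$ fails to satisfy $\kappa$ in every world of the class where $\nu$ holds. Hence, $u$ satisfies $\theta_0$, $\theta_1$, or $\theta_2$. These cases falsify the second, the third, and the fourth conjunct, respectively.
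\end{proof}

\subsection{Definability of $\D$ under Decodable Conventions}

\begin{lemma}\label{moore}
If the views of two agents from marked namings with $k$ agents each agree on all nonempty words of length at most $2k$, then these views are equal.
\end{lemma}
\begin{proof}
On the disjoint union of the two namings, let $x\approx_jy$ mean that the views agree on nonempty words of length at most $j$. Then $x\approx_{j+1}y$ iff $x\approx_1y$ and $x\cdot m\approx_jy\cdot m$ for all $m$. Thus, once two consecutive relations coincide, all later ones do. A partition of $2k$ elements can be properly refined fewer than $2k$ times.
\end{proof}

\begin{lemma}\label{count}
If $r\ge2$, then at most $k(6r2^r)^kk^{(r-2)k}$ views occur in the marked namings of a decodable $k$-agent convention.
\end{lemma}
\begin{proof}
Every agent has a self-name. Otherwise, her self-mark could be changed without changing her view.

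Suppose that exactly $j$ agents can be reached from agent $x$ by words. Number them $1,\dots,j$, starting with $x$, and record in a table the values $y\cdot m$ and $\mu(y,y\cdot m)$ for all these agents $y$ and all names $m$. The table determines the view of $x$. Because each agent has a self-name, there are at most $(rj^{r-1}2^r)^j$ tables. The $(j-1)!$ numberings give different tables, since the table determines the number of $x\cdot\alpha$ for each word $\alpha$. As $(j-1)!\ge(j/6)^j$, at most $(6r2^r)^jj^{(r-2)j}$ views arise for this $j$. It remains to sum over $j\le k$.
\end{proof}

\begin{theorem}[definability]\label{upper}
Under a decodable $k$-agent convention, $\K$ and all modalities $\D_n$ are definable by formulae without nested occurrences of $\R$. For each fixed $r\ge2$, these formulae have length at most $k^{(r-2)k}2^{O(k)}$.
\end{theorem}
\begin{proof}
For a word $\alpha=m_1\dots m_j$, let $@_\alpha$ stand for $@_{m_1}\dots@_{m_j}$. For a view $\sigma$, let $\chi_\sigma$ be the conjunction, over all words $\alpha m$ of length at most $2k$, of $@_\alpha\R_mp$ if $\sigma(\alpha m)=1$ and of $\neg@_\alpha\R_mp$ otherwise. Let $\chi$ be the disjunction of $\chi_\sigma$ over all views $\sigma$ of agents with self-mark 1 in the marked namings of the convention.

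Consider a world $w$ of a model. Mark the naming $e_w$ by setting $\mu(x,y)=1$ iff $u,y\Vdash p$ for all $u\sim_xw$. By Definition~\ref{sat}, $w,a\Vdash @_\alpha\R_mp$ iff the view of $a$ has value 1 on $\alpha m$. Thus, by Lemma~\ref{moore}, $w,a\Vdash\chi_\sigma$ iff the view of $a$ is $\sigma$. By decodability, $w,a\Vdash\chi$ iff $\mu(a,a)=1$, that is, iff $w,a\Vdash\K p$.

Substituting $@_np$ for $p$ gives a definition of $\D_n$. Each $\chi_\sigma$ has length $2^{O(k)}$, so the bound follows from Lemma~\ref{count}.
\end{proof}

\subsection{Undefinability of $\D$ under Undecodable Conventions}

The definition in Theorem~\ref{three} nests $\R$ and works under a convention that is not decodable. We now show that this cannot happen for a contested name in a large population.

\begin{lemma}\label{independent}
Let $g$ be a naming on a set $B$ of $k\ge12r^3$ agents that satisfies item~2 of Definition~\ref{contested} and in which each agent has a self-name. Then there are disjoint sets $I_0,I_1\subseteq B$ of size $r$ and an agent $z_0\in I_0$ such that
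\begin{enumerate}
\item no member of $I_0\cup I_1$ names another member of this set,
\item $z\cdot n\ne z_0\cdot n$ for each $z\in I_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $B$ into blocks according to the value of $x\cdot n$. There is a union $U$ of blocks such that $|U|\ge k/3$ and $|B\setminus U|\ge r$. Indeed, if some block has at least $k/3$ elements, take that block. Otherwise, add blocks until their total size first reaches $k/3$. More than $k/3\ge r$ agents are then left out.

Each agent names at most $r-1$ other agents. Fix $r$ agents outside $U$. Each member of $U$ fails to name one of them. Hence, for one of them, $z_0$, at least $k/(3r)\ge4r^2$ members of $U$ do not name $z_0$. After discarding those named by $z_0$, at least $(2r-1)^2$ of these members remain.

Call two distinct agents adjacent if one names the other. A set of $j$ agents contains at most $(r-1)j$ adjacent pairs. So, if it is nonempty, it has a member adjacent to at most $2r-2$ others in the set. Repeatedly pick such a member from the remaining agents and discard those adjacent to her. This yields $2r-1$ pairwise nonadjacent agents. Let $I_1$ consist of $r$ of them, and let $I_0$ consist of the rest together with $z_0$.
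\end{proof}

\begin{lemma}\label{necessity}
Let $\Gamma$ be a $k$-agent convention, where $k\ge12r^3$, under which $n$ is contested. If $\Gamma$ is not decodable, then $\D_n$ is not definable under $\Gamma$.
\end{lemma}
\begin{proof}
A contested name is not agent-independent. Thus, by Theorem~\ref{four}, we can assume that each agent in each naming from $\Gamma$ has a self-name. Take $g\in\Gamma$ on a set $B$, sets $I_0$ and $I_1$, and agent $z_0$ as in Lemma~\ref{independent}. Put $I=I_0\cup I_1$. For each $z\in I$, fix a list $z^1,\dots,z^r$ of distinct elements of $B\setminus I$ that includes everybody whom $z$ names, except $z$ herself.

\medskip\noindent{\em Two agents with one view.}
Since $\Gamma$ is not decodable, there are marked namings $(e_0,\mu_0)$ and $(e_1,\mu_1)$, with $e_0,e_1\in\Gamma$ on a common set $A$, and respective agents $a_0$ and $a_1$ with the same view $\sigma$ such that $\mu_i(a_i,a_i)=i$. Let $h_i(x)$ be the view of $x$ in $(e_i,\mu_i)$. We can assume that
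\begin{equation}\label{normal}
\text{if $h_i(x)=\sigma$ and $\mu_i(x,x)=j$, then $(e_j,\mu_j)=(e_i,\mu_i)$.}
\end{equation}
Indeed, if this fails for some $i$, $j$, and $x$, replace $(e_j,\mu_j,a_j)$ by $(e_i,\mu_i,x)$. The two marked namings then coincide.

Call $x$ an {\em $i$-agent} if $h_i(x)=\sigma$ and $\mu_i(x,x)=i$. For each $i$, there are views $\rho_{i,1},\dots,\rho_{i,r}$ with the following property:
\begin{quote}
$(*)$ for each $i$-agent $x$, there are distinct agents $y_1,\dots,y_r$, not named by $x$ in $e_i$, such that $h_i(y_j)=\rho_{i,j}$ for all $j$.
\end{quote}
If at least $2r$ agents have view $\sigma$ in $(e_i,\mu_i)$, let all $\rho_{i,j}$ be $\sigma$. Otherwise, the $i$-agents together name fewer than $2r^2$ agents. Then the same $r$ unnamed agents serve for all of them, and we take their views.

\medskip\noindent{\em The pattern.}
The set of states is the disjoint union of the set of views $h_0(A)\cup h_1(A)$ and the set $B$ with naming $g$. Let $P$ contain all states except $z_0\cdot n\in B$. Define
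$$
T_m(s)=\begin{cases}
\{\sigma\cdot m\}\cup I_{\sigma(m)}&\text{if $s=\sigma$},\\
\{\sigma\}\cup I_i&\text{if $s\in I_i$ and $s\cdot m=s$},\\
\{\rho_{i,j}\}\cup\{z^j\mid z\in I_i\}&\text{if $s\in I_i$ and $s\cdot m=s^j$},\\
\{s\cdot m\}&\text{if $s\ne\sigma$ and $s\notin I$}.
\end{cases}
$$
Let $\mathcal H$ consist of all copies of the placements $(e_0,h_0)$ and $(e_1,h_1)$ and of the placements $\hat h$ for all bijections $h:A\to B$. This set is closed under copies.

\medskip\noindent{\em The cells.}
For an $i$-agent $x$, fix $y_1,\dots,y_r$ as in $(*)$. Let $C_{i,x}$ consist of $(e_i,h_i)$ and of all placements $\hat h$ such that
\begin{enumerate}
\item[(a)] $h(y)\in I_{\mu_i(x,y)}$ for each agent $y$ named by $x$ in $e_i$,
\item[(b)] $h(y_j)=h(x)^j$ for $j=1,\dots,r$.
\end{enumerate}
Agent $x$ names herself, so (a) implies $h(x)\in I_i$ and (b) is meaningful.

Agent $x$ names at most $r$ agents, and $|I_0|=|I_1|=r$. Hence, any value permitted by (a) for one of these agents extends to an injective assignment satisfying (a). Condition (b) then assigns distinct values outside $I$ to agents not yet considered, and the result extends to a bijection. Therefore,
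\begin{align}
C_{i,x}[y]&=\{h_i(y)\}\cup I_{\mu_i(x,y)}&&\text{if $x$ names $y$ in $e_i$,}\label{col-a}\\
C_{i,x}[y_j]&=\{\rho_{i,j}\}\cup\{z^j\mid z\in I_i\}&&\text{for $j=1,\dots,r$.}\label{col-b}
\end{align}

We check that $C_{i,x}$ is a cell of $x$. In the placement $(e_i,h_i)$, the agent $y=x\cdot m$ satisfies $h_i(y)=\sigma\cdot m$ and $\mu_i(x,y)=\sigma(m)$. So $C_{i,x}[y]=T_m(\sigma)$ by~\eqref{col-a}. Next, consider $\hat h\in C_{i,x}$ and let $s=h(x)\in I_i$. If $s\cdot m=s$, then $x\cdot m=x$ in $\hat h$, and $C_{i,x}[x]=\{\sigma\}\cup I_i=T_m(s)$ by~\eqref{col-a}. If $s\cdot m=s^j$, then $x\cdot m=y_j$ in $\hat h$ by (b), and $C_{i,x}[y_j]=T_m(s)$ by~\eqref{col-b}.

\medskip\noindent{\em Saturation.}
By (O2), it suffices to consider an agent $x$ and a placement $(e_i,h_i)$ or $\hat h$. If the state of $x$ is outside $\{\sigma\}\cup I$, use (O1). If $h_i(x)=\sigma$, let $j=\mu_i(x,x)$. By~\eqref{normal}, $x$ is a $j$-agent and $(e_i,h_i)\in C_{j,x}$. If $h(x)\in I_i$, then by~\eqref{col-a} the cell $C_{i,a_i}$ contains a placement $\hat h'$ with $h'(a_i)=h(x)$. The permutation $h^{-1}\circ h'$ sends this cell to a cell of $x$ that contains $\hat h$. Thus, $\mathcal H$ is saturated.

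\medskip
Finally, apply Lemma~\ref{realise} to $(e_i,h_i)\in C_{i,a_i}$ for $i=0,1$. The two resulting world-agent pairs agree on $\Psi$, because $h_0(a_0)=\sigma=h_1(a_1)$. Formula $\D_np$ holds at the $i$-th pair iff $s\cdot n\ne z_0\cdot n$ for all $s\in\{\sigma\}\cup I_i$. By Lemma~\ref{independent}, this is true for $i=1$ and false for $i=0$.
\end{proof}

Combining Lemma~\ref{necessity} with Theorem~\ref{upper}, we obtain the criterion.

\begin{theorem}[criterion]\label{criterion}
Let $\Gamma$ be a $k$-agent convention, where $k\ge12r^3$, and let name $n$ be contested under $\Gamma$. Then $\D_n$ is definable through $\R$ and $@$ under $\Gamma$ iff $\Gamma$ is decodable.
\end{theorem}

At the ball, $r=2$ and $k=100\ge96$, so $\D_{\tall}$ is not definable there. Note also that decodability does not mention $n$. Thus, for $k\ge12r^3$, a definition of $\D_n$ for a single contested name already implies the definability of $\K$ and of all de dicto modalities.

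\subsection{Lower Bound on the Length of Definitions}

We construct many decodable conventions, no two of which share a definition of $\D_n$. In each of them, the name that certain agents use for themselves depends on the entire naming.

Let $r\ge3$ and $k\ge7$. Fix three distinct names $m_0$, $m_1$, and $m_2$. The name $n$ is arbitrary and can be one of them. Let $\mathcal G$ be the set of all namings on $B=\{0,1,\dots,k-3\}$ in which each name acts as a permutation and
\begin{enumerate}
\item $m_0$ fixes $1$, $2$, and $3$, and sends $0$ to $4$,
\item $m_1$ is the identity,
\item $m_2$ fixes $0$ and acts on the rest as the cycle $1\to2\to\dots\to k-3\to1$,
\item each other name sends $1$ to $2$ and $3$ to $4$.
\end{enumerate}
The number of such namings is
\begin{equation}\label{size}
M=(k-6)!\,\bigl((k-4)!\bigr)^{r-3}.
\end{equation}
In each of them, any point can be taken to any other by a word, because $m_2$ cycles through the nonzero points and the permutation $m_0$ moves $0$.

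Let $A=B\cup\{1',3'\}$, so that $|A|=k$. Let $q:A\to B$ erase the primes. We call $1,1'$ and $3,3'$ the two pairs of {\em twins}. For $G\in\mathcal G$ and $i\in\{0,1\}$, define a naming $G^i$ on $A$ as follows. Name $m_i$ fixes each twin, and name $m_{1-i}$ sends each twin to the other member of her pair. In all remaining cases, $x\cdot m=q(x)\cdot_Gm$. Then $q$ is a homomorphism from $G^i$ to $G$.

For a function $F:\mathcal G\to\{0,1\}$, let $\Gamma_F$ be the $k$-agent convention consisting of all namings isomorphic to $G^{F(G)}$ for some $G\in\mathcal G$.

\begin{lemma}\label{simple}
If $h$ is a nonconstant homomorphism from $G^i$ to a naming, then $h(y)=h(z)$ implies $q(y)=q(z)$.
\end{lemma}
\begin{proof}
Suppose that $h(y)=h(z)$ and $q(y)\ne q(z)$. Take a word $\alpha$ such that $q(y)\cdot_G\alpha=0$. Then $y\cdot\alpha=0$ and $h(0)=h(z\cdot\alpha)$. Also, $q(z\cdot\alpha)\ne0$, because $\alpha$ permutes $B$ in $G$. Applying $m_2$ repeatedly to both $0$ and $z\cdot\alpha$, we see that $h$ is constant on $B$. Next, apply $m_{1-i}$ to the equalities $h(1)=h(2)=h(3)$. This name fixes $2$, so $h(1')=h(2)=h(3')$. Hence, $h$ is constant.
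\end{proof}

\begin{lemma}\label{decodable}
Each convention $\Gamma_F$ is decodable.
\end{lemma}
\begin{proof}
Suppose that agents $x$ and $\bar x$, in some markings of $G^{F(G)}$ and $H^{F(H)}$ respectively, have the same view $\sigma$ and different self-marks. They have no common self-name $m$, since $\sigma(m)$ would equal both self-marks.

Name $m_1$ is a self-name of every agent except the twins in namings with superscript 0, and those twins have self-name $m_0$. So, without loss of generality, $F(H)=0$ and $\bar x$ is a twin. Then $x\cdot m_0\ne x$, and therefore $x\cdot m_1=x$. It follows that
$$
\sigma\cdot m_0=\sigma\qquad\text{and}\qquad\sigma(m_0)\ne\sigma(m_1).
$$
In both namings, $2\cdot m_0=2\cdot m_1$, so the view of agent $2$ is not $\sigma$. By Lemma~\ref{simple}, in each of the two marked namings, agents with equal views have equal images under $q$. The distinct agents $x$ and $x\cdot m_0$ both have view $\sigma$. Hence, they are twins, and $F(G)=1$.

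In either naming, $q(y)=q(z)$ iff $y\cdot m_2$ and $z\cdot m_2$ have the same view. From left to right, these two agents are equal. From right to left, they have the same image under $q$, and $m_2$ permutes $B$. Consequently, for all words $\alpha$ and $\beta$,
$$
q(x)\cdot_G\alpha=q(x)\cdot_G\beta
\;\;\text{ iff }\;\;
\sigma\cdot\alpha m_2=\sigma\cdot\beta m_2
\;\;\text{ iff }\;\;
q(\bar x)\cdot_H\alpha=q(\bar x)\cdot_H\beta.
$$
Thus, $q(x)\cdot_G\alpha\mapsto q(\bar x)\cdot_H\alpha$ is an isomorphism from $G$ to $H$. It fixes $0$, the only fixed point of $m_2$. So it fixes $0\cdot m_0=4$ and, with it, the whole cycle of $m_2$. Therefore, $G=H$, which contradicts $F(G)\ne F(H)$.
\end{proof}

\begin{lemma}\label{different}
If $F\ne F'$, then no formula defines $\D_n$ under both $\Gamma_F$ and $\Gamma_{F'}$.
\end{lemma}
\begin{proof}
Choose $G$ such that $F(G)\ne F'(G)$. One of the conventions contains $G^0$ and the other contains $G^1$. Consider the pattern with naming $G$ in which $P=B\setminus\{3\cdot_Gn\}$,
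$$
T_{m_0}(1)=T_{m_0}(3)=\{1,3\},
$$
and $T_m(s)=\{s\cdot_Gm\}$ in all other cases.

Fix $i\in\{0,1\}$. We show that the set of copies of the placement $(G^i,q)$ is saturated. By (O1) and (O2), it suffices to find, for each twin $x$, a cell of $x$ containing this placement. Below, names act as in $G^i$. Let $y=x\cdot m_0$, let $z$ be a twin from the other pair, and let $\tau$ transpose $y$ and $z$. Put
$$
C_x=\{(G^i,q),\;(\tau G^i,q\circ\tau)\}.
$$
Then $C_x[y]=C_x[z]=\{1,3\}$, and $C_x[a]=\{q(a)\}$ for every other agent $a$.

Consider any twin $a$ such that $a\cdot m_0\in\{y,z\}$. The agent $a\cdot m_1$ is the partner of $a\cdot m_0$, and $a\cdot m\in\{2,4\}$ for all other names $m$. None of these agents is $y$ or $z$. Hence,
\begin{equation}\label{twin}
C_x[a\cdot m]=T_m(q(a))\quad\text{for all $m\in N$.}
\end{equation}
Statement~\eqref{twin} for $a=x$ is the cell condition for the first member of $C_x$. Since $C_x[\tau(b)]=C_x[b]$ for each agent $b$, the condition for the second member is statement~\eqref{twin} for $a=\tau(x)$. This agent qualifies: if $i=1$, then $\tau(x)=x$, and if $i=0$, then $\tau(x)=z=z\cdot m_0$. Thus, $C_x$ is a cell of $x$.

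Apply Lemma~\ref{realise} to $(G^i,q)$ and the cell $C_1$ of agent $1$, under whichever of the two conventions contains $G^i$. The world-agent pairs obtained for $i=0$ and $i=1$ agree on $\Psi$, as both have state $1$. If $i=0$, then $C_1[1]=\{1,3\}$, so $\D_np$ is false. If $i=1$, then $C_1[1]=\{1\}$, so $\D_np$ is true because $1\cdot_Gn\ne3\cdot_Gn$.
\end{proof}

\begin{theorem}[lower bound]\label{lower}
Fix $r\ge3$ and a name $n$. For each $k\ge7$, there is a decodable $k$-agent convention under which every definition of $\D_n$ has at least $k^{(r-2)k}2^{-O(k)}$ distinct subformulae. Consequently, the maximum, over all decodable $k$-agent conventions, of the length of the shortest definition of $\D_n$ is
$$
2^{(r-2)k\log_2k\pm O(k)}.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{decodable} and Theorem~\ref{upper}, modality $\D_n$ is definable under each of the $2^M$ conventions $\Gamma_F$. Let $L$ be the least number such that each of them admits a definition with at most $L$ distinct subformulae.

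Such a formula is the last entry of a list of $L$ formulae in which each entry is $p$ or is obtained from earlier entries by one connective or modality. There are at most $1+(2r+1)L+L^2\le(L+r+1)^2$ choices for an entry. Hence, $(L+r+1)^{2L}\ge2^M$ by Lemma~\ref{different}. It follows that
$$
L\ge\frac{M}{2\log_2(M+r+1)}.
$$
By~\eqref{size} and Stirling's formula, the right-hand side is at least $k^{(r-2)k}2^{-O(k)}$. The length of a formula is at least the number of its subformulae, and Theorem~\ref{upper} supplies the matching upper bound.
\end{proof}

The lower bound allows arbitrary nesting of modalities and counts repeated subformulae only once. The upper bound uses neither nested occurrences of $\R$ nor such sharing.

\section{The Other Two Undefinability Results}\label{other}

It is also shown in~\cite{no} that $\R$ is not definable through $\D$ and $@$, and that $\D$ is not definable through $\R$ alone. With three or more agents, conventions create no unexpected definitions of these kinds. The first half of the proof below permutes the agents in one world, an idea familiar from Fine's work on de re modality~\cite{fine}. The second half adapts the proof of Theorem~2 in~\cite{no}.

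\begin{theorem}[undefinability]
Suppose that $\Gamma$ contains a naming $e$ with at least three agents in which $a\cdot n\ne a$ for some agent $a$. Then, under $\Gamma$, modality $\R_n$ is not definable through $\D$ and $@$, and modality $\D_n$ is not definable through $\R$.
\end{theorem}
\begin{proof}
Let $b=a\cdot n$, let $c\notin\{a,b\}$, and let $\tau$ transpose $b$ and $c$. Each model below has two worlds, $w$ and $u$, and $e_w=e$.

For the first claim, let $a$ be the only agent who cannot distinguish the two worlds. In one model, let $e_u=e$ and let $p$ fail only at $(u,c)$. In another, let $e_u=\tau e$ and let $p$ fail only at $(u,b)$. Consider the bijection that fixes each pair $(w,x)$ and sends $(u,x)$ to $(u,\tau(x))$. Since $\tau(a)=a$, an induction shows that it preserves the truth values of all formulae built from $p$, Boolean connectives, $@$, and $\D$. However, $\R_np$ holds at $(w,a)$ only in the first model.

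For the second claim, let $e_u=\tau e$ and let nobody distinguish the two worlds. In one model, let $p$ hold exactly at $(w,b)$ and at the pairs $(u,x)$ with $x\ne b$. In another, take the complementary valuation. All formulae $\R_mp$ and $\R_m\neg p$ are false throughout both models. By induction, each formula whose only modalities are $\R_m$ is equivalent in both models to the same one of $p$, $\neg p$, $\top$, and $\bot$. Thus, such formulae do not separate $(u,a)$ in the first model from $(w,a)$ in the second, as $p$ holds at both. However, $\D_np$ holds only at the former.
\end{proof}

If, on the other hand, $n$ always denotes the speaker, then $\R_n$ and $\D_n$ both coincide with $\K$.

\section{Conclusion}

For conventions closed under products, the two cases in which Naumov and Ovchinnikova define de dicto knowledge are exhaustive. For other conventions they are not. For contested names in sufficiently large finite populations, the exact boundary is decodability, and with three or more names the definitions inside this boundary can require length superexponential in the number of agents.

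Our criterion leaves open the names that are neither agent-independent nor contested, as well as small and infinite populations. For these, we have a necessary condition when there are at least four agents, but no characterisation. Also, the hard conventions in Theorem~\ref{lower} are obtained by counting, and we do not exhibit an explicit one.

\end{document}
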